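\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\val}{\mathrm{val}}

\title{On exact reductions from stochastic mean-payoff games\\ to simple stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
The reduction of Gurvich and Miltersen from stochastic mean-payoff games to simple stochastic games uses the rewards as terminal payoffs, but it must be told their precision. We ask whether a single game, whose graph and coins do not depend on the rewards, can serve for all real rewards. For reductions of this kind we show the following.
\begin{itemize}
\item Size $2^{\Omega(n)}$ is necessary for some deterministic games with $n$ states and two actions per state, even to compare the value with a threshold. This is tight up to the constant in the exponent. It holds even if two states meet all cycles, and it also holds for unichain games.
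\item Polynomial size suffices to reproduce the value exactly if only one player has choices, as it does if some state is reached under all strategies.
\item Reproducing the value exactly can require size $2^{\Omega(n)}$ also when the target is a stopping game with simultaneous moves.
\end{itemize}
\end{abstract}

\section{Introduction}
We study two families of two-player zero-sum games of perfect information, and ask how large a game of one family has to be if it is to imitate a game of the other exactly. The names are adapted from Gurvich and Miltersen \cite{GM}.
\begin{itemize}
\item {\bf Gillette games} \cite{Gil} (stochastic mean-payoff games). A {\em game form} $G$ has finitely many states, each owned by Player 1 or Player 2, and one of them is the start. The owner of the current state picks one of its actions, and the action determines the distribution of the next state. We write $A$ for the set of all actions and $|G|$ for the number of pairs consisting of an action and a possible next state. The form is {\em deterministic} if each action has only one possible next state. A vector $r\in[0,1]^A$ of {\em rewards} turns the form into a game, in which Player 1 maximizes and Player 2 minimizes the expected $\liminf$ of the average reward. The value from the start is $\val_G(r)$.

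\item {\bf Condon schemes} (simple stochastic games \cite{Condon} with variable payoffs). A {\em scheme} $H$ for $G$ is a directed graph with a start vertex. It has terminals {\bf 0} and {\bf 1}, paying $0$ and $1$, and for each $a\in A$ a terminal $a$, paying $r_a$. Every other vertex has two outgoing arcs. The choice between them is made by Player 1, by Player 2, or by a coin with a fixed real bias in $(0,1)$. Infinite play pays $0$. Player 1 maximizes the expected payment, and the value from the start is $\val_H(r)$. The {\em size} of $H$ is its number of nonterminal vertices. We call $H$ {\em plain} if all its coins are fair, and {\em stopping} if a terminal is reached almost surely however the players play.
\end{itemize}
Replacing each terminal $a$ by a coin that leads to {\bf 1} with probability $r_a$, and otherwise to {\bf 0}, turns a scheme into an ordinary Condon game with biased coins. A choice among $d$ alternatives can be built from $d-1$ vertices, so we use such choices freely. In both families each player has a pure positional strategy that is optimal from every position \cite{LL}. Unless we say otherwise, strategies are pure and positional, and optimal means optimal from every position.

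We say that $H$ {\em represents} $G$ if $\val_H(r)=\val_G(r)$ for all $r\in[0,1]^A$. We say that $H$ {\em decides} $G$ on a set of reward vectors if, for all $r,r'$ in the set,
\[ \val_G(r)>\tfrac12>\val_G(r') \quad\Longrightarrow\quad \val_H(r)>\val_H(r'). \]
If no set is named, it is $[0,1]^A$. Deciding is the weaker requirement. It holds whenever comparing $\val_H$ with some fixed threshold tells us on which side of $1/2$ the value of $G$ lies.

Gurvich and Miltersen, extending work of Zwick and Paterson \cite{ZP}, proved that solving Gillette games is polynomial time equivalent to solving Condon games; see also \cite{AM}. Their reduction is a scheme. One plays $G$, and after each action $a$ one stops at the terminal $a$ with probability $1-\beta$. This gives the normalized $\beta$-discounted value exactly, for all real rewards. The undiscounted value is only obtained in the limit $\beta\to1$, so $\beta$ has to be chosen according to the number of bits in the rewards.

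Is the passage to the limit a defect of this particular construction, or are Gillette games really more expressive than Condon games? The question is not settled by the recent polynomial time algorithm for these games (see \cite{Fearnley}), and we have not seen it asked. Our main theorem says that they are exponentially more expressive.

\begin{theorem}\label{main}
For $n\ge3$ and $k\in\{2,3\}$ there is a deterministic game form $R_{k,n}$, with $3kn$ states and two actions per state, such that:
\begin{enumerate}
\item Every scheme that decides $R_{k,n}$ has size at least $2^{n/2}$.
\item Every plain scheme that decides $R_{k,n}$ on the reward vectors whose entries are multiples of $2^{-L}$ has size at least $\min\{2^{n/2},\,(L-6)/11\}$.
\end{enumerate}
In $R_{2,n}$ there is a set of two states that meets every cycle. In $R_{3,n}$ any two cycles have a common state, so every pair of strategies has a single recurrent class.
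\end{theorem}

Thus a uniform limit of value functions of schemes of linear size can require a scheme of exponential size. The second part shows that the dependence on the precision in \cite{GM} cannot be avoided by any small plain scheme. For comparison, discounting with $1-\beta=2^{-L-O(\log n)}$ decides $R_{k,n}$ on the same reward vectors \cite{ZP}, and gives a plain scheme of size $O(n(L+\log n))$.

The next theorem shows that Theorem \ref{main} is sharp in three respects: two states cannot be replaced by one, both players are needed, and the exponent has the right order. A {\em renewal state} is a state that is reached almost surely from every state under every pair of strategies.

\begin{theorem}\label{upper}
A game form $G$ is represented by a stopping scheme of size
\begin{enumerate}
\item $O(|G|)$, if it has a renewal state;
\item $|G|^{O(1)}$, if only one of the players has choices;
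\item $S\cdot|G|^{O(1)}$, if one of the players has at most $S$ strategies.
\end{enumerate}
In the first two cases, if the probabilities of $G$ are rational and given in binary, a plain scheme representing $G$ can be computed in polynomial time.
\end{theorem}

The first case is essentially known. It comes from the rescaling of Hoffman and Veinott \cite{Veinott}, which Akian and Gaubert \cite{AG} used to turn mean-payoff games with a renewal state into discounted games. We need it for the second case. There we also use the standard collapse of end components \cite{deAlfaro,Ashok}, which reduces a one-player game to reachability once the values of its components have been computed. What we add is a scheme that produces those values without knowing the rewards.

Finally, we allow the target to be one of Shapley's games \cite{Shapley}. A {\em Shapley scheme} has the same terminals as before, but each other vertex carries a matrix whose entries are probability distributions on the vertices. The players simultaneously pick a row and a column, and may randomize. We require that a terminal is reached almost surely however they play. This covers all discounted stochastic games whose rewards are fixed convex combinations of $0$, $1$ and the $r_a$, including the discounted games of Filar \cite{Filar}.

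\begin{theorem}\label{concurrent}
For $n\ge2$ there is a deterministic game form $T_n$, with $3n$ states and two actions per state, such that every Shapley scheme representing $T_n$ has at least $2^n$ matrix entries.
\end{theorem}

The closest earlier work on the limits of such reductions keeps the graph of the game fixed. It concerns how near to $1$ the discount factor must be \cite{GGK,AGGK}, or how large equivalent rewards must be \cite{LMS}. Our schemes have arbitrary graphs. Exponential lower bounds are also known for tropical circuits and monotone neural networks \cite{JS,HL,HS}, which correspond to acyclic schemes with one player, and for monotone real circuits \cite{Pudlak}, which are also acyclic. Our schemes may have cycles. Moreover, no argument that uses only rewards of polynomial bit length can prove Theorem \ref{main}, since small schemes exist for those. We do borrow two ideas from circuit complexity. One is the use of homogeneity, as in Jerrum and Snir \cite{JS}. The other is to let strategies designed for different inputs play each other, as in Karchmer and Wigderson \cite{KW}.

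Our lower bounds depend on the rewards entering only as terminal payoffs. They say nothing about reductions that compute with the rewards, or that may also pay $1-r_a$. Subtraction is known to be very powerful in exact piecewise linear computation; see \cite{VEF}.

Theorem \ref{main} follows from Lemmas \ref{inflow}--\ref{exists} below, Theorem \ref{upper} from Lemmas \ref{renewal} and \ref{oneplayer}, and Theorem \ref{concurrent} is Lemma \ref{shapley}. The lower bounds start from rewards under which all plays of the Gillette game are tied. For generic rewards of this kind, optimal play from a given vertex of the scheme defines a flow in $G$ whose net inflows depend only on that vertex. We show that the scheme needs exponentially many vertices to assemble the cycles of $G$ from such flows.

\section{Proofs}

We first define $R=R_{k,n}$. Its {\em stages} are the integers modulo $kn$. They are divided into $k$ {\em segments}, numbered modulo $k$, where segment $j$ consists of the stages $jn,\dots,jn+n-1$. Stage $i$ has a state $u_i$ of Player 1 and two states $w_{i,0},w_{i,1}$ of Player 2. From $u_i$, Player 1 moves to $w_{i,0}$ or $w_{i,1}$. From either of these, Player 2 may {\em step} to $u_{i+1}$ or {\em jump} to $u_{(j+2)n}$, where $j$ is the segment containing $i$. Play starts at $u_0$.

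Call the $k$ states $u_{jn}$ {\em anchors}. Every cycle contains an anchor, and the next anchor visited after $u_{jn}$ is $u_{(j+1)n}$ or $u_{(j+2)n}$. So for $k=3$ every cycle contains at least two of the three anchors. This proves the claims about cycles in Theorem \ref{main}.

Until the end of Lemma \ref{exists}, fix a scheme $H$ of size $N$ with start vertex $s$. We assume either that $H$ decides $R$, or that $H$ is plain and decides $R$ on the multiples of $2^{-11N-6}$. Both parts of Theorem \ref{main} follow if we show that $N\ge2^{n/2}$.

For a vector $c$ indexed by the stages, define rewards $r(c)$ as follows. Each action of Player 1 has reward $1/2$. An action of Player 2 that leads from stage $i$ to stage $j$ has reward $1/2+c_j-c_i$. The sums telescope, so every play has limiting average $1/2$.

For a pair of strategies $\pi$ in $H$ and a vertex $q$, let $\lambda^q_\pi(a)$ be the probability that play from $q$ ends at the terminal $a$. Let $\ell^q_\pi(r)$ be the expected payment. We regard an action $a$ of Player 2 from stage $i$ to stage $j$ as an arc $i\to j$ carrying flow $\lambda^q_\pi(a)$, and write $\partial\lambda^q_\pi(j)$ for the inflow minus the outflow at $j$. Then
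\begin{equation}\label{affine}
\ell^q_\pi(r(c))=\ell^q_\pi(r(0))+\sum_j c_j\,\partial\lambda^q_\pi(j).
\end{equation}
We choose $c$ so that, for all $q,\pi,\pi'$,
\begin{equation}\label{generic}
\ell^q_\pi(r(c))=\ell^q_{\pi'}(r(c))\quad\Longrightarrow\quad\partial\lambda^q_\pi=\partial\lambda^q_{\pi'}.
\end{equation}
There are at most $2^N$ pairs of strategies, so by (\ref{affine}) we have to avoid at most $N4^N<8^N$ hyperplanes. Consider the grid of vectors whose entries are multiples of $2^{-3N-3}$ in $[0,1/8]$. A hyperplane contains at most a fraction $8^{-N}$ of this grid, so we can take $c$ in the grid. Put $r^0=r(c)$.

Let $p\in(0,1]$ be a lower bound on the absolute values of all nonzero numbers among the $\lambda^q_\pi(a)$, the $\partial\lambda^q_\pi(j)$, and the probabilities of visiting $q$ from $s$ under $\pi$. Let $\gamma\in(0,1/8]$ be a lower bound on all nonzero differences $|\ell^q_\pi(r^0)-\ell^q_{\pi'}(r^0)|$. Set
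\[ K=2/p^2,\qquad \epsilon=\gamma/(4K). \]

If $H$ is plain, we take $p=4^{-N}$ and $\gamma=2^{-7N-3}$. To justify this, fix $\pi$ and write down the linear system for the absorption probabilities, on the nonterminal vertices from which a terminal can be reached. After multiplication by $2$ it has a nonsingular integer matrix whose rows have $1$-norm at most $4$. Hence the numbers $\lambda^q_\pi(\cdot)$ have a common denominator of at most $4^N$. A nonzero probability of visiting a vertex is at least $2^{-N}$. So $p$ and $\gamma$ are valid, and they give $K=2^{4N+1}$ and $\epsilon=2^{-11N-6}$.

Every reward vector used below is within $1/8$ of $r^0$, and so lies in $[0,1]^A$. If $H$ is plain, its entries are also multiples of $\epsilon$. Thus our assumption on $H$ applies to all these vectors.

We write $r\pm\epsilon$ for the vector obtained by adding $\pm\epsilon$ to every entry of $r$. We have $\val_R(r^0\pm\epsilon)=1/2\pm\epsilon$, and $\val_H$ is $1$-Lipschitz in the maximum norm. Comparing $r$ with $r^0\pm\epsilon$ therefore gives
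\begin{equation}\label{sides}
\begin{aligned}
\val_R(r)>\tfrac12&\quad\Longrightarrow\quad \val_H(r)>\val_H(r^0)-\epsilon,\\
\val_R(r)<\tfrac12&\quad\Longrightarrow\quad \val_H(r)<\val_H(r^0)+\epsilon.
\end{aligned}
\end{equation}
Call a strategy in $H$ {\em tight} if it is optimal for $r^0$.

\begin{lemma}\label{inflow}
\begin{enumerate}
\item If $\|r-r^0\|_\infty\le K\epsilon$, then every strategy that is optimal for $r$ is tight.
\item For each vertex $q$ there is a vector $b^q$ such that $\partial\lambda^q_\pi=b^q$ for every pair $\pi$ of tight strategies.
\item $b^s=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Passing from $r$ to $r^0$ changes all payoffs and values by at most $K\epsilon$. So under $r^0$, what the strategy guarantees from $q$ is within $2K\epsilon<\gamma$ of the value of $q$. Both numbers have the form $\ell^q_\pi(r^0)$, so they are equal. This proves the first claim.

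For every pair $\pi$ of tight strategies, $\ell^q_\pi(r^0)$ is the value of $q$. So the second claim follows from (\ref{generic}).

Suppose that $b^s(j)\ne0$. Obtain $c'$ from $c$ by moving $c_j$ a distance $K\epsilon$ in the direction given by the sign of $b^s(j)$. An optimal pair for $r(c')$ is tight, so (\ref{affine}) gives
\[ \val_H(r(c'))=\val_H(r^0)+K\epsilon\,|b^s(j)|\ge\val_H(r^0)+2\epsilon. \]
Hence $\val_H(r(c')-\epsilon)\ge\val_H(r^0)+\epsilon$. But $\val_R(r(c')-\epsilon)=1/2-\epsilon$, which contradicts (\ref{sides}).
\end{proof}

For $x\in\{0,1\}^{kn}$ we define two sets of actions of Player 2 in $R$. The set $A_x$ contains both actions of every state $w_{i,x_i}$. The set $B_x$ contains, for every $i$, the step from $w_{i,x_i}$ and the jump from $w_{i,1-x_i}$. Player 1 can force Player 2 to use only actions of $A_x$, and Player 2 can choose to use only actions of $B_x$. For any $x$ and $y$, the set $A_x\cap B_y$ has exactly one action at each stage $i$. It is a step if $x_i=y_i$ and a jump otherwise.

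Obtain $r^x_+$ from $r^0$ by adding $\epsilon$ on $A_x$ and subtracting $K\epsilon$ on the other actions of Player 2. Obtain $r^x_-$ from $r^0$ by subtracting $\epsilon$ on $B_x$ and adding $K\epsilon$ on the other actions of Player 2. Then
\begin{equation}\label{pm}
\val_R(r^x_+)\ge\tfrac12+\tfrac\epsilon2,\qquad \val_R(r^x_-)\le\tfrac12-\tfrac\epsilon2.
\end{equation}
In $H$, let $\sigma_x$ be an optimal strategy of Player 1 for $r^x_+$, and let $\tau_x$ be an optimal strategy of Player 2 for $r^x_-$. Both are tight by Lemma \ref{inflow}. Let $Q_x$ be the set of vertices visited with positive probability from $s$ under $(\sigma_x,\tau_x)$.

\begin{lemma}\label{cross}
Let $q\in Q_x\cap Q_y$. Every action $a$ of Player 2 with $\lambda^q_{\sigma_x,\tau_y}(a)>0$ lies in $A_x\cap B_y$.
\end{lemma}
\begin{proof}
Start at $s$ and let Player 1 use $\sigma_x$. Let Player 2 use $\tau_x$ until the first visit to $q$, and $\tau_y$ from then on. Let $\lambda(a)$ be the probability of ending at $a$. The vertex $q$ is visited with probability at least $p$, so $\lambda\ge p\,\lambda^q_{\sigma_x,\tau_y}$.

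All three strategies are tight, so under $r^0$ the switch does not change the expected payment, which is $\val_H(r^0)$. Let $z$ be the total mass that $\lambda$ gives to actions of Player 2 outside $A_x$. Under $r^x_+$ the expected payment is then at most $\val_H(r^0)+\epsilon-K\epsilon z$. It is also at least $\val_H(r^x_+)$, since $\sigma_x$ is optimal against all strategies, positional or not. By (\ref{sides}) and (\ref{pm}), it therefore exceeds $\val_H(r^0)-\epsilon$.

It follows that $z<2/K=p^2$. So for an action $a$ of Player 2 outside $A_x$ we have $\lambda^q_{\sigma_x,\tau_y}(a)<p$, and this number must be $0$.

The argument for $B_y$ is symmetric. Player 2 uses $\tau_y$, Player 1 switches from $\sigma_y$ to $\sigma_x$ at $q$, and we evaluate the outcome under $r^y_-$.
\end{proof}

Take $y=x$ in Lemma \ref{cross}. For $q\in Q_x$, the flow $\lambda^q_{\sigma_x,\tau_x}$ uses only the steps from the states $w_{i,x_i}$. Let $d^q_i\ge0$ be its amount at stage $i$. By Lemma \ref{inflow},
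\begin{equation}\label{diff}
b^q(i)=d^q_{i-1}-d^q_i.
\end{equation}
The vector $d^q$ may depend on $x$, but by (\ref{diff}) the differences between its entries do not. So the following notions depend only on $q$.

A stage $i$ in segment $j$ is {\em good} for $q$ if $d^q_i\le d^q_l$ for every later stage $l$ of segment $j$ and for every stage $l$ of segment $j+1$. Otherwise it is {\em bad}. The vertex $q$ is {\em heavy} if some segment has at least $n/2$ bad stages. If $q$ is a terminal, then $d^q$ has at most one nonzero entry, and so at most one stage is bad. Since $n\ge3$, no terminal is heavy.

\begin{lemma}\label{few}
A heavy vertex lies in $Q_x$ for at most $2^{kn-n/2}$ strings $x$.
\end{lemma}
\begin{proof}
Let $q$ be heavy. By symmetry, we may assume that segment $0$ contains a set $I$ of at least $n/2$ bad stages. It is enough to show that two distinct strings $x,y$ with $q\in Q_x\cap Q_y$ cannot agree outside $I$.

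Suppose that they do, and let $i\in I$ be a stage with $x_i\ne y_i$. Take any $l$ with $i<l\le2n-1$, and put $J=\{i+1,\dots,l\}$. By Lemma \ref{cross}, the flow $\lambda^q_{\sigma_x,\tau_y}$ uses no step from stage $i$. All the jumps that it uses start in segment $0$, so they end at stage $2n$ modulo $kn$, which is not in $J$. Thus no flow enters $J$ from outside. The pair $(\sigma_x,\tau_y)$ is tight, so Lemma \ref{inflow} and (\ref{diff}) give
\[ 0\ge\sum_{j\in J}b^q(j)=d^q_i-d^q_l. \]
As $l$ was arbitrary, $i$ is good, a contradiction.
\end{proof}

\begin{lemma}\label{exists}
Every set $Q_x$ contains a heavy vertex.
\end{lemma}
\begin{proof}
For $q\in Q_x$ let $m(q)=\min_i d^q_i$. We first show that $m(s)>0$. With $\pi=(\sigma_x,\tau_x)$ we have
\[ \ell^s_\pi(r^x_+)\ge\val_H(r^x_+)>\val_H(r^x_-)\ge\ell^s_\pi(r^x_-). \]
The two reward vectors differ only on actions of Player 2, so $d^s\ne0$. Since $b^s=0$, all entries of $d^s$ are equal. Hence $m(s)>0$.

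Now suppose that no vertex of $Q_x$ is heavy. Then, for each $q\in Q_x$, more than half of the stages of each segment are good. If segment $j+1$ contains a stage at which $d^q$ is minimal, then $d^q$ is minimal at every good stage of segment $j$. Going backwards around the ring of segments, we see that $d^q_i=m(q)$ for every good stage $i$.

Consider the Markov chain that $\pi$ defines on $Q_x$, with the terminals absorbing. If $q$ belongs to a player and $q'$ is the chosen successor, then $d^q=d^{q'}$, so $m(q)=m(q')$. If $q$ is a coin that leads to $q'$ with probability $t$ and otherwise to $q''$, then $d^q=t\,d^{q'}+(1-t)\,d^{q''}$. Some stage of segment $0$ is good for both $q'$ and $q''$, and both vectors are minimal there. Therefore
\[ m(q)=t\,m(q')+(1-t)\,m(q''). \]
So $m$ is a bounded martingale along the chain. Almost surely the chain arrives at a terminal, or at a vertex from which it cannot reach a terminal. In both cases $m$ is $0$ from then on. Hence $m(s)=0$, a contradiction.
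\end{proof}

There are $2^{kn}$ strings $x$, so by Lemmas \ref{few} and \ref{exists} there are at least $2^{n/2}$ heavy vertices. None is a terminal, so $N\ge2^{n/2}$, and Theorem \ref{main} is proved. We turn to the upper bounds.

\begin{lemma}\label{renewal}
A game form $G$ with a renewal state is represented by a stopping scheme of size $O(|G|)$.
\end{lemma}
\begin{proof}
Let $s$ be the renewal state, and write $P(v\mid a)$ for the transition probabilities. Let $\mu(u)$ be the maximum, over all pairs of strategies, of the expected first time $t\ge1$ at which play from $u$ is at $s$. These numbers are the values of a transient Markov decision process. They are finite, and its optimality equation gives
\[ \mu(u)\ge1+\sum_{v\ne s}P(v\mid a)\,\mu(v) \]
for every action $a$ of $u$.

The scheme has a vertex for each state, with the same owner and the same choices, and it starts at $s$. When $a$ is chosen at $u$, play moves to the terminal $a$ with probability $1/\mu(u)$, to each $v\ne s$ with probability $P(v\mid a)\mu(v)/\mu(u)$, and to $s$ with the remaining probability. The scheme is stopping and has size $O(|G|)$.

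Fix a pair of strategies. A {\em pass} runs from $s$ until play reaches a terminal or returns to $s$. Let $u_0=s$ and $u_1,\dots,u_t\ne s$, and let $a_j$ be the action chosen at $u_j$. The probability that a pass visits $u_0,\dots,u_t$ and then stops at $a_t$ is
\[ \frac1{\mu(u_t)}\prod_{j<t}P(u_{j+1}\mid a_j)\frac{\mu(u_{j+1})}{\mu(u_j)}=\frac1{\mu(s)}\prod_{j<t}P(u_{j+1}\mid a_j). \]
So a pass stops at $a$ with probability $n_a/\mu(s)$, where $n_a$ is the expected number of uses of $a$ during an excursion from $s$ in $G$. Passes are repeated until one stops, so the expected payment is $\sum_a n_ar_a/\sum_a n_a$. By the renewal-reward theorem, this is the limiting average reward in $G$ from any state. Every pair of strategies thus has the same payoff in both games, and the values agree.
\end{proof}

\begin{lemma}\label{oneplayer}
A game form $G$ in which only one player has choices is represented by a stopping scheme of size $|G|^{O(1)}$.
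\end{lemma}
\begin{proof}
We treat Player 1. Our scheme will be stopping and will not use the terminals {\bf 0} and {\bf 1}, so the case of Player 2 follows by exchanging the players and replacing $r$ by $1-r$ in both games.

An {\em end component} is a set of states, with a nonempty set of actions at each of them, such that these actions never leave the set and make it strongly connected. The maximal end components are disjoint and can be found in polynomial time \cite{deAlfaro}. For a maximal end component $C$, let $g_C(r)$ be the value of the game restricted to $C$. It is the same from all states of $C$.

We first build a scheme for $g_C$. Let $\nu$ be the number of states of $C$. For each $s\in C$ we define a game form $G_s$ that starts at $s$ and plays in $C$ with a counter in $\{0,\dots,\nu\}$.
\begin{itemize}
\item Whenever play is at $s$, the counter is set to $\nu$.
\item While the counter is positive, the player picks an action of $C$ and also predicts one of its possible next states. A correct prediction decreases the counter by one, and a wrong one resets it to $\nu$.
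\item Once the counter is $0$, it stays $0$ until play reaches $s$. Meanwhile the player must follow a fixed strategy in $C$ that reaches $s$ almost surely.
\end{itemize}
Each action of $G_s$ has the reward of the underlying action of $G$. Under any strategy there is a positive probability that predictions keep coming true until play reaches $s$ or the counter reaches $0$. So $(s,\nu)$ is a renewal state, and Lemma \ref{renewal} gives a scheme for the value of $G_s$.

A strategy in $G_s$ is a finite-memory strategy in $C$, so this value is at most $g_C(r)$. Conversely, take an optimal strategy in $C$ and let $s$ lie in one of its recurrent classes. For $u$ in that class, let $\delta(u)\in\{1,\dots,\nu\}$ be the length of a shortest nonempty path from $u$ to $s$ under the strategy. Follow the strategy in $G_s$, always predicting the next state on such a path. The counter at $u$ is then always at least $\delta(u)$, so it never reaches $0$, and the payoff is $g_C(r)$. Hence $g_C$ is the value of the scheme in which Player 1 picks $s\in C$ and then enters the scheme for $G_s$.

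Now collapse each maximal end component $C$ of $G$ into one vertex. At this vertex the player may enter the scheme for $g_C$, or use any action at a state of $C$ that does not belong to $C$. The other states keep their actions. The result is stopping: a recurrent class that avoided the schemes for the $g_C$ would expand to an end component of $G$ containing an action outside all the maximal ones.

Let $v(u)$ be the value of the vertex corresponding to the state $u$. In $G$ the player can move almost surely between any two states of a component, so he can imitate any strategy in the scheme and obtain $v(u)$. Conversely, no action of $G$ increases $v$ in expectation. Also, every recurrent class of a strategy in $G$ lies in some $C$, and its average reward is at most $g_C(r)$, which is at most the value of $v$ on $C$. So no strategy in $G$ obtains more than $v(u)$ from $u$.
\end{proof}

For the third case of Theorem \ref{upper}, let the player with at most $S$ strategies begin by announcing one, and apply Lemma \ref{oneplayer} to each of the resulting forms. For the last statement of the theorem, note that for rational data $\mu$ can be found by linear programming. A coin with rational bias can then be simulated by polynomially many fair coins \cite{ZP}.

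It remains to treat simultaneous moves. The form $T_n$ is a ring of $n$ stages, with the same states $u_i,w_{i,0},w_{i,1}$, the same actions of Player 1 and the same steps as before. Each jump is replaced by a loop at the state where it starts.

\begin{lemma}\label{shapley}
For $n\ge2$, a Shapley scheme $H$ that represents $T_n$ has at least $2^n$ matrix entries.
\end{lemma}
\begin{proof}
In this proof, strategies are stationary and may be randomized. Optimal ones exist \cite{Shapley}. We define $r(c)$, $\lambda$, $\ell$ and $\partial$ as before, so that a loop has reward $1/2$ and contributes nothing to $\partial$. Since $H$ is stopping, $\lambda^q_\pi$ is a rational function of $\pi$ with no poles on the compact set of strategy pairs. Let $V_q(c)$ be the value of $q$ under $r(c)$. It is a semialgebraic function of $c$.

We claim that there is a $c\in(0,1/8)^n$ at which every $V_q$ is differentiable and $\partial\lambda^q_\pi=\nabla V_q(c)$ for all $q$ and all optimal pairs $\pi$. If not, then for some $q$ the semialgebraic set where this fails has an interior point. Semialgebraic choice and generic smoothness \cite{vdD} then give an open set on which $V_q$ is $C^1$, and on it a $C^1$ family of optimal pairs $(\sigma(c),\tau(c))$ violating the equality. Put
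\[ \Phi(c^1,c^2,c^3)=\ell^q_{\sigma(c^1),\tau(c^2)}(r(c^3)). \]
At $(c,c,c)$, the function $\Phi$ is maximal in its first argument and minimal in its second. So the gradient of $V_q(c)=\Phi(c,c,c)$ is the gradient in the third argument. By (\ref{affine}) this is $\partial\lambda^q_{\sigma(c),\tau(c)}$, a contradiction.

Fix such a $c$, and put $r^0=r(c)$ and $b^q=\nabla V_q(c)$. Call $q$ {\em balanced} if $b^q=0$. The start vertex $s$ is balanced, since $V_s$ is constant. The terminal of a step is not balanced.

For $x\in\{0,1\}^n$ define $A_x$, $B_x$ and $r^x_\pm$ as before, with loops in place of jumps. This time $K$ is any large integer and $\epsilon=K^{-2}$. The inequalities (\ref{pm}) hold for $T_n$. Let $\sigma_x^K$ be optimal for $r^x_+$ and $\tau_x^K$ optimal for $r^x_-$. Along a subsequence with $K\to\infty$ they converge to strategies $\sigma_x$ and $\tau_x$, which are optimal for $r^0$. Define $Q_x$ as before.

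The statement of Lemma \ref{cross} remains true. Indeed, the strategy that switches from $\tau_x$ to $\tau_y$ at the first visit to $q$ is optimal for $r^0$. When it plays against $\sigma_x^K$, the expected payment is at most $1/2$ under $r^0$ and at least $1/2$ under $r^x_+$. So the play ends at an action of Player 2 outside $A_x$ with probability at most $1/K$. By continuity this probability is $0$ against $\sigma_x$. Since $q\in Q_x$, it is also $0$ for the pair $(\sigma_x,\tau_y)$ started at $q$. The argument for $B_y$ is symmetric.

By (\ref{pm}), the payoffs of the pair $(\sigma_x^K,\tau_x^K)$ under $r^x_+$ and under $r^x_-$ differ by at least $\epsilon$. The vector $r^x_+-r^x_-$ equals $2\epsilon$ on $A_x\cap B_x$ and is nonpositive elsewhere. So this pair ends at a step with probability at least $1/2$, and in the limit so does $(\sigma_x,\tau_x)$. Somewhere on the way, play moves from a balanced vertex to an unbalanced one. Hence there is a balanced $q\in Q_x$ and an entry of its matrix, played with positive probability by $(\sigma_x,\tau_x)$, that gives positive probability to an unbalanced vertex. Assign this entry to $x$.

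Suppose that $x$ and $y$ are assigned the same entry, at the vertex $q$. Then $\sigma_x$ plays its row and $\tau_y$ plays its column with positive probability. So from $q$, the optimal pair $(\sigma_x,\tau_y)$ reaches an unbalanced vertex with positive probability, and $\lambda^q_{\sigma_x,\tau_y}$ is positive on some step. Since $b^q=0$, the total flow on steps is the same at every stage, and so it is positive at every stage. Therefore $A_x\cap B_y$ contains a step at every stage, which means that $x=y$. The $2^n$ strings are thus assigned distinct entries.
\end{proof}

\section{Open problems}
Theorem \ref{main} allows infinite play and Theorem \ref{concurrent} allows simultaneous moves, but we have no lower bound that allows both. Such targets are recursive games in the sense of Everett \cite{Everett}. There a player may need arbitrarily small probabilities, and these could conceivably take over the role of the limit $\beta\to1$. Is every Gillette game form represented by a recursive game of polynomial size? There is also a quantitative gap. For rewards with $L$ bits, where $\log n\le L\le2^{n/2}$, the smallest plain scheme deciding $R_{k,n}$ has size between $(L-6)/11$ and $O(nL)$. Are there deterministic game forms with $O(n)$ actions for which, when $L$ is polynomial in $n$, the size $\Theta(nL)$ obtained by discounting is necessary?

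\end{document}
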